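# WHICH NUMBERS ARE MINIMA OF SUMS OF EUCLIDEAN NORMS?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Muramatsu's dictionaries are defined for second-order cone programs in which the leading variable of each cone stays out of the equations. The basic example is minimizing a sum of Euclidean norms. For rational data, we show that a number $\alpha>0$ is such a minimum if and only if it is algebraic and all real conjugates of $\alpha^2$ lie in $(0,\alpha^2]$. Every such number occurs with two cones, and also in an unweighted Fermat–Weber problem, in dimensions depending on $\alpha$. Restricting the norms to $\mathbb R^r$, $r\ge2$, adds exactly one condition: $\alpha^2$ must be a sum of $r$ squares in $\mathbb Q(\alpha^2)$. For $r=2$, weighted networks in the plane attain all these numbers. For nondegenerate problems we also classify the value jointly with the number field of the scaled dual solution. Three cones then realize every possibility, and two do not.

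**Key words:** *second-order cone programming, sum of Euclidean norms, Fermat–Weber problem, number field*

**Mathematics Subject Classification:** *90C25, 90B85, 11R04*

## 1 Introduction

The dictionaries of a linear program with rational data are rational. Muramatsu extended dictionaries to a class of second-order cone programming (SOCP) problems, first with one cone [7] and then with several [8]. In this class, rational data lead to algebraic solutions. Bajaj [1] proved that the Fermat–Weber problem is in general not solvable by radicals, and Nie and Ranestad [9] computed the algebraic degree of generic SOCP problems. Irrational solutions of polynomial and convex polynomial programs are discussed in [2, 12]. These results show that solutions can be complicated, but do not tell which numbers occur. Inverse theorems of that kind are known for Nash equilibria [3] and rigid unit-distance graphs [5].

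We solve the inverse problem for sums of Euclidean norms, and determine how the answer depends on the number of cones and on their dimension. For example, $\sqrt[3]2$ is the length of an optimal planar network with rational terminals and weights. The number $\sqrt3$ needs norms in $\mathbb R^3$, the number $\sqrt7$ needs norms in $\mathbb R^4$, and $\sqrt[4]2$ never occurs.

We also classify the number fields arising from the dual solution of [8]. With two cones, this field is determined by the optimal value. With three it need not be, and further cones give nothing new. In addition, every real number field is generated by the Fermat–Weber point of a finite set of rational points in some dimension.

The rest of this section fixes the notation and the problems. Section 2 derives the necessary conditions by conjugating dual solutions. Section 3 states the main theorems and gives the constructions, which are the main part of the work. Section 4 discusses consequences and open questions.

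We write $v\cdot w=v^Tw$, without conjugation even for complex vectors. Let $E\subset\mathbb R$ be a number field. Its embeddings into $\mathbb C$ are denoted by $\sigma,\tau$, the inclusion by $\iota$, and $\sigma(x)$ by $x_\sigma$. We identify $E_{\mathbb R}=E\otimes_{\mathbb Q}\mathbb R$ with the algebra of complex tuples $(x_\sigma)$ satisfying $x_{\bar\sigma}=\overline{x_\sigma}$. The field $E$ is dense in $E_{\mathbb R}$. Let $\Sigma$ consist of the real embeddings and one embedding from each nonreal conjugate pair. We often use the fact that, for linear equations over a subfield of $\mathbb R$, the solutions in that subfield are dense among the real solutions.

The class studied in [8] is

$$
\langle P\rangle\quad
\begin{cases}
\text{minimize} & c^Tx+\sum_{\mu=1}^p\big((d^\mu)^Tu^\mu+d_0^\mu u_0^\mu\big)\\
\text{subject to} & Ax+\sum_{\mu=1}^pR^\mu u^\mu=b,\quad x\ge0,\quad u_0^\mu\ge\|u^\mu\|,
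\end{cases}
$$

where $u^\mu\in\mathbb R^{r_\mu}$, $d_0^\mu\ge0$, and $(A\ R^1\cdots R^p)$ has full row rank. Its dual is

$$
\langle D\rangle\quad \text{maximize } b^Ty\quad\text{subject to } A^Ty\le c,\quad \|d^\mu-(R^\mu)^Ty\|\le d_0^\mu .
$$

After the $u_0^\mu$ are eliminated, $\langle P\rangle$ has a finite convex objective and affine constraints. Hence, if its value is finite, $\langle D\rangle$ attains the same value [10, Theorem 28.2]. **All instances below have rational data.**

Our main object is the special case

$$
\langle N\rangle\quad \text{minimize } \sum_{\mu=1}^p\|u^\mu\|\quad\text{subject to } \sum_{\mu=1}^pR^\mu u^\mu=b,\qquad b\ne0 .
$$

Any problem $\min_x\sum_\mu w_\mu\|M^\mu x-a^\mu\|$ with positive weights and positive value has this form, because the vectors $w_\mu(M^\mu x-a^\mu)$ jointly range over a rational affine subspace. We use two classical examples (see [14]).

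- The *Fermat–Weber problem* of a finite set $X\subset\mathbb Q^k$ is to minimize $\sum_{a\in X}\|x-a\|$.
- A *planar network problem* is given by a finite graph with positive rational edge weights, some of whose vertices, the *terminals*, are fixed in $\mathbb Q^2$. The other vertices are to be placed in $\mathbb R^2$ so as to minimize the total weighted length. Edges may cross. Here every $r_\mu$ equals $2$.

## 2 Nondegeneracy and Conjugates of the Dual Solution

We call $\langle N\rangle$ *nondegenerate* if it has an optimal solution for which the matrices $R^\mu$ with $u^\mu\neq0$ together have full row rank. This is condition (3) of [8]. By complementarity, every dual optimal solution satisfies

$$(R^\mu)^Ty=u^\mu/\|u^\mu\|\qquad\text{whenever }u^\mu\ne0. \tag{1}$$

Under nondegeneracy $y$ is therefore unique. It is the dual solution that [8] attaches to an optimal dictionary satisfying its Condition A. If $\alpha$ is the optimal value, put

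$$\eta=\alpha y,\qquad E=\mathbb Q(\eta),\qquad \beta=b^T\eta=\alpha^2 .$$

We call $(E,\beta)$ the *type* of the instance.

A pair $(E,\beta)$ is *admissible* if $E\subset\mathbb R$ is a number field, $0<\beta\in E$, and

$$0<\beta_\sigma<\beta\qquad\text{for every real embedding }\sigma\ne\iota .$$

We begin with a standard parity argument.

**Lemma 1** *Let $E\subset\mathbb R$ be a number field, and let $\gamma\in E$ satisfy $\gamma_\sigma<\gamma$ for all real $\sigma\ne\iota$. Then $[E:\mathbb Q(\gamma)]$ is odd, and every real conjugate of $\gamma$ equals $\gamma_\sigma$ for some real $\sigma$.*

*Proof.* Each conjugate $\gamma'$ equals $\gamma_\sigma$ for exactly $[E:\mathbb Q(\gamma)]$ embeddings. If $\gamma'$ is real, the nonreal ones among them come in pairs. For $\gamma'=\gamma$ exactly one is real, so the degree is odd. Thus at least one is real for every real $\gamma'$. □

**Lemma 2**

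1. *A finite optimal value of $\langle P\rangle$ is algebraic, and none of its real conjugates exceeds it.*
2. *Let $\alpha$ be the value of an instance of $\langle N\rangle$ with all $r_\mu\le r$. Then there is an admissible pair $(E,\alpha^2)$ such that $\alpha^2$ is a sum of $r$ squares in $E$. If the instance is nondegenerate, its type is such a pair.*

*Proof.* Let $\alpha$ be the value. Choose an optimal solution $y^0$ of $\langle D\rangle$ with the fewest active constraints, and let $I$ be its active set. By convexity, $y^0$ is also optimal for the relaxation that keeps only the constraints in $I$. Let $L$ be the rational subspace on which $b^T$ and the linear parts $A_j^T$, $(R^\mu)^T$ of these constraints vanish.

Suppose that $y$ is optimal for the relaxation. For small $\varepsilon\ge0$, the point $y^0+\varepsilon(y-y^0)$ is optimal for $\langle D\rangle$. Its active set is contained in $I$, and so equals $I$. The Euclidean norm is not constant on any nontrivial segment, so $y-y^0\in L$. Hence the optimal set of the relaxation is $y^0+L$. Let $y^*$ be its point in $L^\perp$. All constraints in $I$ are active at $y^*$, and

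$$
y\in L^\perp,\ \ y\ne y^*,\ \ \text{all constraints in $I$ active at }y\quad\Longrightarrow\quad b^Ty<\alpha. \tag{2}
$$

Thus $y^*$ is the unique maximizer of a rational linear form on a real algebraic set defined over $\mathbb Q$. By the Tarski–Seidenberg theorem it is algebraic. Applying (2) to the images of $y^*$ under the other real embeddings of $\mathbb Q(y^*)$, and then Lemma 1, proves the first statement.

For the second, put $\eta=\alpha y^*$, $E=\mathbb Q(\eta)$ and $\beta=b^T\eta=\alpha^2$. The set $I$ is nonempty because $b\neq0$. For $\mu\in I$ we have $\beta=\|(R^\mu)^T\eta\|^2$, which is a sum of $r$ squares in $E$. In particular $\beta_\sigma>0$ for real $\sigma$.

For such $\sigma$, the vector $\eta_\sigma/\sqrt{\beta_\sigma}$ lies in $L^\perp$, makes all constraints in $I$ active, and has objective value $\sqrt{\beta_\sigma}$. By (2), $\beta_\sigma\le\beta$. Equality forces $\eta_\sigma=\eta$, that is, $\sigma=\iota$. Finally, if the dual solution is unique, then $L=\{0\}$ and $y^*$ is that solution. □

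With few cones there is a further restriction, which comes from the nonreal embeddings.

**Lemma 3** *Let $(E,\beta)$ be the type of a nondegenerate instance of $\langle N\rangle$. If $p=1$, then $E=\mathbb Q$. If $p=2$, then $E=\mathbb Q(\beta)$.*

*Proof.* Take a nondegenerate optimal solution, and put $Q_\mu=R^\mu(R^\mu)^T$. If only one $u^\mu$ is nonzero, then (1) gives $\eta=Q_\mu^{-1}b$, so $E=\mathbb Q$.

Otherwise $p=2$, and (1) gives

$$\big(\theta Q_1+(1-\theta)Q_2\big)\eta=b,\qquad \eta^TQ_1\eta=\eta^TQ_2\eta=\beta$$

with $0<\theta<1$. The first equation is linear in $\theta$ over $E$, so we may take $\theta\in E$. Its matrix is positive definite.

Let $\sigma$ be any embedding with $\beta_\sigma=\beta$. If $\theta_\sigma$ is real, the conjugate matrix is real and invertible, so $\eta_\sigma$ is real.

If $\theta_\sigma$ is not real, consider the real numbers $m_\mu=\bar\eta_\sigma^TQ_\mu\eta_\sigma$. They satisfy $\theta_\sigma m_1+(1-\theta_\sigma)m_2=\bar\eta_\sigma^Tb=\beta$, whence $m_1=m_2=\beta$. For $w=\operatorname{Im}\eta_\sigma$ we obtain

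$$2w^TQ_\mu w=m_\mu-\operatorname{Re}(\eta_\sigma^TQ_\mu\eta_\sigma)=0\qquad(\mu=1,2).$$

Since $Q_1+Q_2$ is positive definite, $\eta_\sigma$ is again real.

Thus $\sigma$ is real, and $\sigma=\iota$ by Lemma 2. Therefore $[E:\mathbb Q(\beta)]=1$. □

## 3 Realization

Our two main theorems say that Section 2 has found all the obstructions.

**Theorem 4** *For a real number $\alpha>0$, the following are equivalent.*

- (a) *$\alpha$ is algebraic, and all real conjugates of $\alpha^2$ lie in $(0,\alpha^2]$.*
- (b) *$\alpha$ is the value of an instance of $\langle N\rangle$.*
- (c) *$\alpha$ is the value of an instance of $\langle N\rangle$ with $p=2$.*
- (d) *$\alpha$ is the value of a Fermat–Weber problem in some dimension.*

*For $r\ge2$, the number $\alpha$ is the value of an instance of $\langle N\rangle$ with all $r_\mu\le r$ if and only if (a) holds and $\alpha^2$ is a sum of $r$ squares in $\mathbb Q(\alpha^2)$. For $r=2$, these are exactly the positive values of planar network problems.*

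**Theorem 5** *The types of nondegenerate instances of $\langle N\rangle$ are exactly the admissible pairs. Moreover, every admissible pair $(E,\beta)$ has the following properties.*

1. *It occurs with $p=3$. It occurs with $p=2$ if and only if $E=\mathbb Q(\beta)$, and with $p=1$ if and only if $E=\mathbb Q$.*
2. *For $r\ge2$, it occurs with all $r_\mu\le r$ if and only if $\beta$ is a sum of $r$ squares in $E$.*
3. *Some Fermat–Weber problem in dimension $[E:\mathbb Q]+3$ has value $\sqrt\beta$ and a unique minimizer, whose coordinates generate $E$.*

For example, $(\mathbb Q(\sqrt[3]2),1)$ needs three cones. By density in $E_{\mathbb R}$, every real number field belongs to an admissible pair.

By Siegel's theorem [11], an element of a number field that is positive in every real embedding is a sum of four squares. So the condition on squares is automatic for $r\ge4$. For $r=1$ the problem is a linear program. The numbers $\sqrt2,\sqrt3,\sqrt7$ show that $r=1,2,3,4$ give four different sets of values.

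**Corollary 6** *Every finite optimal value of $\langle P\rangle$ is also the value of an instance of $\langle P\rangle$ with $p=2$, and of an instance with all $r_\mu=2$.*

The proofs rest on five lemmas. In all of them, $(E,\beta)$ is admissible, $n=[E:\mathbb Q]$ and $\alpha=\sqrt\beta$.

Let the entries of $\eta\in E^n$ form a $\mathbb Q$-basis of $E$, and define $b\in\mathbb Q^n$ by $b^T\eta=\beta$. The vectors $\eta_\sigma$ form a basis of $\mathbb C^n$. To realize the type $(E,\beta)$, it suffices to find rational matrices $R^\mu$ of joint row rank $n$ and real numbers $\theta_\mu>0$ with

$$\|(R^\mu)^T\eta\|^2=\beta\quad(\mu=1,\dots,p),\qquad \sum_\mu\theta_\mu R^\mu(R^\mu)^T\eta=b. \tag{3}$$

Indeed, multiplying by $\eta^T$ gives $\sum\theta_\mu=1$. Then $u^\mu=\theta_\mu(R^\mu)^T\eta\ne0$ and $y=\eta/\alpha$ are feasible, and both have objective value $\alpha$.

For a symmetric $n\times n$ matrix $Q$, write $Q[\sigma,\tau]=\eta_\sigma^TQ\eta_\tau$. Real symmetric matrices correspond bijectively to symmetric arrays with $Q[\bar\sigma,\bar\tau]=\overline{Q[\sigma,\tau]}$. Such a matrix is positive definite exactly when the Hermitian array $(Q[\sigma,\bar\tau])$ is.

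**Lemma 7** *Let $t\in E_{\mathbb R}^k$ have distinct components $t_\sigma\in\mathbb C^k$. Let $Q(s)=Q_0+s_1Q_1+\dots+s_kQ_k$ have real symmetric coefficients. Assume that $Q(t_\iota)$ is positive definite and that*

$$Q(s)[\sigma,\sigma]=\beta_\sigma\ \text{ for all }s,\qquad Q(t_\sigma)[\sigma,\tau]=\beta_\tau\ \text{ for }\sigma\ne\tau. \tag{4}$$

*Then the type $(E,\beta)$ occurs with $p=k+1$.*

*Proof.* For each pair $\{\sigma,\tau\}$, condition (4) prescribes the values of an affine function at the two distinct points $t_\sigma,t_\tau$. Move $t$ slightly into $E^k$, and restore these values by the affine corrections of least coefficient norm. The corrections are small and respect complex conjugation. So we may assume $t\in E^k$.

Now (4) says that $\eta^TQ(s)\eta=\beta$ and $Q(t)\eta=b$ hold over the algebra $E_{\mathbb R}$. Expanded in a basis of $E$, these are rational linear equations for $Q_0,\dots,Q_k$. After another small perturbation, these matrices are rational.

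Choose a simplex with rational vertices $s^1,\dots,s^{k+1}$ that contains $t_\iota$ in its interior and is so small that every $Q(s^\mu)$ is positive definite. Rational diagonalization and the four-square theorem give $Q(s^\mu)=R^\mu(R^\mu)^T$ with $R^\mu\in\mathbb Q^{n\times4n}$. The barycentric coordinates $\theta_\mu$ of $t_\iota$ then satisfy (3). □

**Lemma 8** *The type $(E,\beta)$ occurs with $p=3$. If $E=\mathbb Q(\beta)$, it occurs with $p=2$.*

*Proof.* First let $E=\mathbb Q(\beta)$ and $k=1$. For any $t$ with distinct components, (4) determines $Q(s)$, and

$$Q(0)[\sigma,\tau]=\frac{t_\sigma\beta_\sigma-t_\tau\beta_\tau}{t_\sigma-t_\tau}\qquad(\sigma\ne\tau).$$

This is a divided-difference matrix of the kind introduced by Löwner [4].

Number the real embeddings so that $\beta=\beta_1>\dots>\beta_l>0$, and put $t_1=0$ and $t_j=T^j$ for $2\le j\le l$. As $T\to\infty$, the block of the real embeddings tends to

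$$\big(\min(\beta_i,\beta_j)\big)_{i,j}=\sum_{j=1}^l(\beta_j-\beta_{j+1})v_jv_j^T,$$

where $\beta_{l+1}=0$ and $v_j$ is the indicator vector of $\{1,\dots,j\}$. The limit is positive definite. Fix $T$ so large that the block is too.

From each nonreal pair take the embedding with $\operatorname{Im}\beta_\sigma>0$, and put $t_\sigma=c_\sigma+i\delta$. Here the $c_\sigma>0$ differ from one another and from the $t_j$. The two corresponding diagonal entries of the Hermitian array equal

$$Q(0)[\sigma,\bar\sigma]=c_\sigma\operatorname{Im}\beta_\sigma/\delta+\operatorname{Re}\beta_\sigma .$$

They tend to $+\infty$ as $\delta\downarrow0$, while all off-diagonal entries stay bounded. Taking the Schur complement of the real block, we see that $Q(0)$ is positive definite for small $\delta$. Lemma 7 applies.

For general $E$, take $k=2$ and a primitive element $\gamma$. Put $t_\iota=0$, and $t_\sigma=(1,\gamma_\sigma)$ for $\sigma\ne\iota$. Prescribe

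$$Q(0)[\sigma,\tau]=\beta_\sigma\beta_\tau/\beta+D[\sigma,\tau],$$

where $D[\sigma,\sigma]=\beta_\sigma-\beta_\sigma^2/\beta$, $D[\sigma,\bar\sigma]=M$ for nonreal $\sigma$, and all other entries of $D$ vanish.

This extends to a pencil satisfying (4). The diagonal entries are constant, and $Q(s)[\iota,\tau]=\beta_\tau+(\beta-\beta_\tau)s_1$. Each remaining entry is obtained by interpolation at the affinely independent points $0,t_\sigma,t_\tau$.

For large $M$, admissibility makes $(D[\sigma,\bar\tau])$ positive semidefinite, with the $\iota$-axis as its kernel. The array $(\beta_\sigma\overline{\beta_\tau}/\beta)$ is positive semidefinite and is positive on that axis. Hence $Q(0)$ is positive definite, and Lemma 7 applies again. □

Next we bound the dimension of the cones instead of their number.

**Lemma 9** *Let $\beta$ be a sum of $r\ge2$ squares in $E$. Then there are matrices $R^\mu\in\mathbb Q^{n\times r}$ of joint row rank $n$ and positive numbers $\theta_\mu\in E$ such that the vectors $\zeta^\mu=(R^\mu)^T\eta$ satisfy $\|\zeta^\mu\|^2=\beta$ and*

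$$\sum_\mu\theta_\mu\zeta^\mu_j\,R^\mu e_k=\delta_{jk}\,b/r\qquad(1\le j,k\le r). \tag{5}$$

*In particular, (3) holds.*

*Proof.* Let $U\subset E^r$ and $U_{\mathbb R}\subset E_{\mathbb R}^r$ be defined by $\zeta\cdot\zeta=\beta$. Then $U_{\mathbb R}$ is a product of real spheres and complex quadrics $U_\sigma$, $\sigma\in\Sigma$.

We first check that $U$ is dense in $U_{\mathbb R}$. Fix $\zeta^0\in U$. Since $r\geq2$, the points $\zeta$ for which $\beta-\zeta\cdot\zeta^0$ is invertible are dense in $U_{\mathbb R}$. Each of them equals

$$\zeta^0-2\,\frac{\zeta^0\cdot v}{v\cdot v}\,v\qquad\text{with } v=\zeta^0-\zeta .$$

Approximating $v$ by elements of $E^r$ gives nearby points of $U$.

For real $\sigma$, the convex hull of $U_\sigma$ is the ball of radius $\sqrt{\beta_\sigma}$. For nonreal $\sigma$ it is $\mathbb C^r$. Indeed, by Liouville's theorem, each nonzero real linear form is unbounded above on one of the curves $\sqrt{\beta_\sigma}(e_j\cos z+e_k\sin z)$, $z\in\mathbb C$, $j\ne k$.

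For $z\in E_{\mathbb R}^r$ put $\Phi(z)=(z_\iota z_\sigma^T)_\sigma$, and let $C=\operatorname{conv}\Phi(U_{\mathbb R})$. We claim that $B=(\beta_\sigma I/r)_\sigma$ lies in the relative interior of $C$.

For fixed $z_\iota$, the map $\Phi$ is affine in the other components. So $\Phi(z)\in C$ whenever $\|z_\iota\|=\alpha$ and $z_\sigma\in\operatorname{conv}U_\sigma$ for $\sigma\neq\iota$. For $v\in\mathbb R^r$ with $\|v\|=\alpha$, put $z(v)=(\beta_\sigma v/\beta)_\sigma$. By admissibility, its components with $\sigma\ne\iota$ are interior points of $\operatorname{conv}U_\sigma$. The average of $\Phi(z(v))$ over the sphere is $B$.

Now let an affine function be nonnegative on $C$ and zero at $B$. It vanishes at every $\Phi(z(v))$. By the interior-point property, it then vanishes at every $\Phi(z)$ with $z_\iota=v$, and hence on all of $C$. This proves the claim.

By density, $B$ is also in the relative interior of $\operatorname{conv}\Phi(U)$. Hence $B=\sum\theta_\mu\Phi(\zeta^\mu)$ with $\theta_\mu>0$ and $\zeta^\mu\in U$, and any prescribed finite subset of $U$ can be included among the $\zeta^\mu$. The first coordinates of the points of $U_{\mathbb R}$ fill a neighborhood of $0$ in $E_{\mathbb R}$. So we can arrange that the coordinates of the $\zeta^\mu$ span $E$ over $\mathbb Q$.

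Define rational matrices $R^\mu$ by $\zeta^\mu=(R^\mu)^T\eta$. Their joint row rank is $n$. The equation for $B$ says that the two sides of (5) have the same product with every $\eta_\sigma$, so (5) holds. It is linear in $\theta$ over $E$, so we may take $\theta_\mu\in E$. Summing (5) over $j=k$ gives (3). □

The trace of (5) was enough for (3). The full identity lets us replace the matrices by a network.

**Lemma 10** *If $\beta$ is a sum of two squares in $E$, then $\alpha$ is the value of a planar network problem.*

*Proof.* Apply Lemma 9 with $r=2$, and put $u^\mu=\theta_\mu\zeta^\mu\in E^2$. Let $\lambda:E\to\mathbb Q$ be $\mathbb Q$-linear with $\lambda(1)=0$. Applying $\lambda$ to (5) and multiplying by $\eta^T$ gives $\sum_\mu\lambda(u^\mu_j)\zeta^\mu=0$ for $j=1,2$.

Choose $x_1,\dots,x_{2n-2}\in E^2$ forming a $\mathbb Q$-basis of $E^2/\mathbb Q^2$, scaled so that

$$u^\mu=a^\mu-\sum_lc_{\mu l}x_l,\qquad a^\mu\in\mathbb Q^2,\quad c_{\mu l}\in\mathbb Z. \tag{6}$$

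Each coordinate functional of this basis has the form $\lambda_1(u_1)+\lambda_2(u_2)$ with $\lambda_1(1)=\lambda_2(1)=0$. Therefore

$$\sum_\mu c_{\mu l}\zeta^\mu=0\qquad\text{for every }l. \tag{7}$$

Rational translations of the $x_l$ change only the $a^\mu$. So we may assume $\|x_l\|<\delta$ for any prescribed $\delta>0$.

Identify $\mathbb R^2$ with $\mathbb C$, and place a free vertex at each $x_l$. We attach a separate subnetwork for each $\mu$. Fix $\mu$ and put $e=\zeta^\mu/\alpha$, so that $|e|=1$.

A *ray* $(z,c)$ is the half-line from $z$ in the direction $ce$, where $0\ne c\in\mathbb Q(i)$ and $|c|\in\mathbb Q$. An edge laid along it, from $z$ to $z'\neq z$, receives the weight $|c|$. This edge pulls $z$ with force $ce$ and $z'$ with force $-ce$, and

$$\bar c\,(z'-z)=|c|\,|z'-z|\,e. \tag{8}$$

Summing such identities over a tree is the idea behind Melzak's construction [6].

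Let $G=\{q^2:q\in\mathbb Q(i),\ |q|=1\}$. This group is dense in the unit circle and contains $-1$. Also $|1-g|\in\mathbb Q$ for $g\in G$, since $|1-q^2|=2|\operatorname{Im}q|$. We use two operations.

*Bending.* Let $g\in G\setminus\{\pm1\}$. End the ray $(z,c)$ at a new free vertex $z'$, and continue with $(z',gc)$ and $(z',(1-g)c)$. The latter is not parallel to the original ray. So the points $z'+\varepsilon(1-g)ce$ fill an open set as $z'$ runs over any small open segment and $\varepsilon>0$ is small. Choose a rational point of this set, and end the latter ray at a terminal there. Thus we can replace $c$ by $gc$ arbitrarily near any given point of a ray, using an arbitrarily short side edge.

*Merging.* Take rays $(z_1,wg_1)$ and $(z_2,wg_2)$ with $w>0$ rational, $g_1,g_2\in G$ and $|z_1|,|z_2|<\delta'$. Put $g_0=(7+24i)/25=((4+3i)/5)^2$. Choose distinct points $z_1',z_2'$ on the rays, near their starting points. Choose $h\in G$ with $he$ close to $i(z_2'-z_1')/|z_2'-z_1'|$ and with $h\bar g_0/g_1,\ hg_0/g_2\ne\pm1$.

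Bend the rays near $z_1'$ and $z_2'$ to the coefficients $wh\bar g_0$ and $whg_0$. The new rays approximate the legs of an isosceles triangle on $z_1'z_2'$ with base angles $\arctan(7/24)$. So they cross at a point of modulus less than $2\delta'$. Join them at a free vertex there, and continue with one ray of coefficient $wh(g_0+\bar g_0)=\frac{14}{25}wh$. The weighted length added is $O(w\delta')$.

Now start with $|c_{\mu l}|$ rays $(x_l,\operatorname{sign}c_{\mu l})$ for each $l$. Add rays $(0,1)$ from a terminal at $0$ until the number of rays is a power of two. Merge them in pairs, round by round, until one ray $(z,c)$ remains. The number of initial rays does not depend on $\delta$, so the weighted length $\Lambda$ laid so far is $O(\delta)$. Choose $\delta$ so that $\Lambda<\theta_\mu\alpha$ for every $\mu$.

At every new free vertex, the incoming and outgoing coefficients have equal sums. Adding (8) over the edges therefore gives

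$$\Lambda e=\bar cz+a'-\sum_lc_{\mu l}x_l,$$

where $a'\in\mathbb Q(i)$ collects the terms of the terminals. Put $a=(a^\mu-a')/\bar c\in\mathbb Q(i)$. By (6),

$$\bar c\,(a-z)=u^\mu-\Lambda e=(\theta_\mu\alpha-\Lambda)e .$$

Thus $a$ lies on the last ray. End that ray at a terminal at $a$. The subnetwork now has weighted length exactly $\theta_\mu\alpha$.

In the whole network, the forces balance at the new free vertices by construction, and at the $x_l$ by (7). All edges have positive length, so the convex objective has zero gradient. Its minimum is $\sum\theta_\mu\alpha=\alpha$. □

Finally we consider a single free vertex.

**Lemma 11** *There is a finite set $X\subset\mathbb Q^{n+3}$ whose Fermat–Weber problem has value $\alpha$ and a unique minimizer, whose coordinates generate $E$.*

*Proof.* Let $\xi\in E_{\mathbb R}^{n-1}$ be such that its coordinates, together with $1$, form a basis of $E_{\mathbb R}$. For each $\rho\in E_{\mathbb R}$ there are unique $a\in\mathbb R^{n-1}$ and $\kappa\in\mathbb R$ with

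$$\beta\rho^2=(\xi-a)\cdot(\xi-a)+\kappa. \tag{9}$$

They are found by expanding $\beta\rho^2-\xi\cdot\xi$ in this basis. They depend continuously on $(\xi,\rho)$, and they are rational when $\xi$ and $\rho$ have entries in $E$. Call $\rho$ *good* if it is invertible, $\rho_\iota>0$ and $\kappa>0$. For good $\rho$, put

$$V(\rho)=\big(\rho,\ (\xi-a)/\rho\big)\in E_{\mathbb R}^n .$$

We make a special choice of $\xi$. Index the standard basis $(e_\sigma)$ of $\mathbb R^{n-1}$ by the embeddings other than $\iota$. Put $\xi_\iota=0$, put $\xi_\sigma=e_\sigma$ for real $\sigma\ne\iota$, and put $\xi_\sigma=e_\sigma+ie_{\bar\sigma}$ for nonreal $\sigma\in\Sigma$. Together with their conjugates, these points are affinely independent in $\mathbb C^{n-1}$. This is the required basis property.

*We claim that $(1,0)$ is interior to the convex cone generated by the vectors $V(\rho)$.*

Fix square roots $\alpha_\sigma$ of $\beta_\sigma$ for $\sigma\in\Sigma$, positive when $\sigma$ is real. All good elements arise as follows. Take any $a\in\mathbb R^{n-1}$ and $h>\|a\|$, and put $\kappa=h^2-\|a\|^2$. Put $\rho_\sigma=z_\sigma/\alpha_\sigma$, where

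$$z_\iota=h,\qquad z_\sigma^2=h^2-2a\cdot\xi_\sigma+\xi_\sigma\cdot\xi_\sigma .$$

We only need all $z_\sigma$ to be nonzero, which holds for a dense set of $(a,h)$. The signs of the $z_\sigma$, $\sigma\in\Sigma\setminus\{\iota\}$, can be chosen independently.

Let $\ell\ne0$ be a real linear form that is nonnegative on every $V(\rho)$. By separation, it suffices to prove $\ell(1,0)>0$. Write

$$\ell(v^0,v)=\sum_{\sigma\in\Sigma}\operatorname{Re}\big(c_\sigma\alpha_\sigma v^0_\sigma+g_\sigma\cdot v_\sigma/\alpha_\sigma\big),$$

with $c_\sigma$ and $g_\sigma$ real for real $\sigma$. Then $\ell(V(\rho))=\sum\varphi_\sigma$, where

$$\varphi_\sigma=\operatorname{Re}\big(c_\sigma z_\sigma+g_\sigma\cdot(\xi_\sigma-a)/z_\sigma\big).$$

The freedom of signs gives $\sum_{\sigma\ne\iota}|\varphi_\sigma|\le c_\iota h-g_\iota\cdot a/h$. In particular $\|g_\iota\|\le c_\iota h$ for all $h>0$. Hence $g_\iota=0$, $c_\iota\ge0$, and

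$$\sum_{\sigma\in\Sigma\setminus\{\iota\}}|\varphi_\sigma|\le c_\iota h. \tag{10}$$

By continuity, the bound on a single $|\varphi_\sigma|$ holds wherever $z_\sigma\ne0$.

Let $\sigma$ be nonreal, so that $\xi_\sigma\cdot\xi_\sigma=0$. Take $0<h<1$ and $a=\frac12h^2e_\sigma+a'$, where $a'$ is small and orthogonal to $e_\sigma$ and $e_{\bar\sigma}$. Here $z_\sigma=0$. Moving $a$ slightly in the plane of $e_\sigma,e_{\bar\sigma}$ makes $z_\sigma$ any small complex number. Since $\varphi_\sigma$ stays bounded, we must have $g_\sigma\cdot(\xi_\sigma-a)=0$. Varying $h$ and $a'$ gives $g_\sigma=0$.

Next, for any small $z\ne0$, put $h=|z|^2$ and choose $a$ in the same plane with $2a\cdot\xi_\sigma=h^2-z^2$. Then $\|a\|\le(h^2+h)/2<h$ and $z_\sigma=\pm z$. So $|\operatorname{Re}(c_\sigma z)|\le c_\iota|z|^2$, which forces $c_\sigma=0$.

Only the real embeddings remain. Taking $a=0$ and $h\to\infty$ in (10) gives $\sum_{\sigma\ne\iota}|c_\sigma|\le c_\iota$. If $c_\iota=0$, then all $c_\sigma$ vanish, and (10) makes all $g_\sigma$ vanish, contrary to $\ell\neq0$. Thus $c_\iota>0$. Since $\alpha_\sigma<\alpha$ for real $\sigma\neq\iota$,

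$$\ell(1,0)\ge c_\iota\alpha-\sum_{\sigma\ne\iota\text{ real}}|c_\sigma|\alpha_\sigma>0 .$$

This proves the claim.

Consequently $(1,0)$ is interior to the cone generated by finitely many vectors $V(\rho^j)$. This property survives small perturbations, as do goodness and the basis property. We may therefore assume $\xi\in E^{n-1}$ and $\rho^j\in E$. Now the $V(\rho^j)$ lie in the rational vector space $E^n$, and the associated $a^j,\kappa_j$ are rational. After discarding unused indices, we obtain rational weights $w_j>0$ with

$$\sum_jw_j\rho^j=1,\qquad\sum_jw_j(\xi-a^j)/\rho^j=0. \tag{11}$$

Choose an integer $K$ such that every $Kw_j/2$ is an integer at least $2$. The sphere $\|v\|^2=\kappa_j$ in $\mathbb R^4$ has a rational point, and hence infinitely many. For each $j$, choose $Kw_j/2$ pairs $(a^j,\pm v)$ with $v$ a rational point of this sphere, keeping all chosen points distinct.

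By (9), the points belonging to $j$ have distance $\alpha\rho^j$ from $(\xi,0)$. By (11), the sum of all distances has zero gradient there and equals $K\alpha$. The points are not collinear, so the objective is strictly convex. Dividing all points by $K$ gives the required set. □

*Proof of Theorem 5.* Necessity is given by Lemmas 2 and 3. Lemmas 8, 9 and 11 give all the constructions except the one for $p=1$. In that case take $\eta=1$, and let $R^1$ be a rational row vector of squared norm $\beta$. Then (3) holds with $\theta_1=1$. □

*Proof of Theorem 4.* Condition (a) says that $(\mathbb Q(\alpha^2),\alpha^2)$ is admissible. By Theorem 5 it implies (c) and (d), and each of these implies (b). Lemmas 1 and 2 show that (b) implies (a).

Suppose that all $r_\mu\le r$. By Lemmas 1 and 2, the form $x_1^2+\dots+x_r^2-\alpha^2x_0^2$ has a nontrivial zero in an extension of $\mathbb Q(\alpha^2)$ of odd degree. Springer's theorem [13] states that, in characteristic other than two, a quadratic form with such a zero already has a nontrivial zero in the ground field. Our ground field is real, so $x_0\ne0$ at this zero. Hence $\alpha^2$ is a sum of $r$ squares in $\mathbb Q(\alpha^2)$. The converse statements are Lemmas 9 and 10. □

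*Proof of Corollary 6.* Let $\alpha$ be the value, which is algebraic by Lemma 2. Choose an integer $K$ such that all conjugates of $\gamma=\alpha+K$ have positive real part. Their squares are distinct, and are real only for the real conjugates. Thus $\gamma\in\mathbb Q(\gamma^2)$, and $\gamma$ satisfies (a) by Lemma 2. Theorem 4 realizes $\gamma$ with $p=2$, and also with all $r_\mu=2$. Add one variable, fixed at $1$, with cost $-K$. □

## 4 Concluding Remarks

The absence of $u_0^\mu$ from the equations, on which the dictionaries of [8] depend, is also the source of our restrictions. Let $\alpha$ be any real algebraic number. Choose a rational $c>\alpha$ so that $\gamma=1/(c-\alpha)$ exceeds its other conjugates in modulus and has no purely imaginary conjugate. Theorem 4 gives a two-cone instance of $\langle N\rangle$ with value $\gamma$, and then

$$\min\{c-x:\ R^1u^1+R^2u^2=xb,\ \ u_0^1+u_0^2=1,\ \ x\ge0,\ \ u_0^\mu\ge\|u^\mu\|\}=c-1/\gamma=\alpha .$$

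So one equation involving the leading variables removes every restriction beyond algebraicity.

Our constructions use density arguments, and we have not bounded the bit size of the resulting instances. Two geometric questions also remain open. The dimension in Lemma 11 grows with the degree, and we do not know which numbers are Fermat–Weber values in a fixed dimension at least two. Lemma 10 uses complex multiplication, and we do not know whether networks in $\mathbb R^r$ attain all the numbers allowed by Theorem 4 when $r\ge3$.
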